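# A Short Proof of the RS-Reg Certificate for Smoothed Regression with Bounded Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing replaces a regression model by the average of its predictions on noisy copies of the input. For models with bounded outputs, Rekavandi, Ohrimenko and Rubinstein certify this average asymptotically: an incomplete beta function bounds from below the probability that it stays acceptable under attack. We derive their theorem from a one-line estimate on the mean of a single prediction. The law of large numbers then finishes the proof, except at one threshold value, where we use the central limit theorem. No worst-case distribution is needed. The statement requires the correction of one misprinted sign, and it holds only in the limit. Examples establish both points. The same estimate also gives a certificate valid at every sample size.

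## 1 Introduction

A robustness certificate guarantees that no small change of an input can spoil a prediction. Randomized Smoothing (RS) provides such guarantees for classifiers from black-box evaluations alone [2, 3]. The RS-Reg framework [1] carries this to regression, with an average in place of the majority vote. Its Theorem 1 certifies one noisy evaluation of the base model. Its Theorem 3 certifies the smoothed model, and this is the result we call the main theorem.

The only earlier proof of the main theorem that we know is the one in [1]. It replaces the output distribution by a two-point distribution regarded as the worst case, conditions on the number of accepted samples, and rearranges the resulting binomial sums. The replacement is the substantial step, and it is asserted rather than proved. It is in fact invalid at finite sample sizes, because it discards the fluctuations of the accepted outputs.

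That comparison is unnecessary. In the limit, the beta bound is a step function of the acceptance probability $p$, with a jump at an explicit threshold $a$. It therefore suffices to show that $p\ge a$ places the mean of *one* output in the accepted interval, strictly inside when $p>a$. This follows because the distance from an output to either end of its range is nonnegative. Our contributions are:

- We give a short and complete proof of the main theorem, with no added hypothesis and with the case $p=a$ included. It uses no result of [1].
- We show that the conclusion is uniform over the attacker's perturbations, and obtain a finite-sample certified radius.
- We show that a sign in the printed case condition must be corrected, and that the limit cannot be replaced by "for all sufficiently large $n$".

We proceed in three steps. (**i**) Section 3 recalls the certificate for the base model, for which we claim no novelty. (**ii**) Section 4 presents the main theorem, whose entire proof is Appendix B, and its finite-sample companion. (**iii**) Section 5 gives the examples. All references to [1] concern the arXiv version of May 2024.

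## 2 Preliminaries

**Notation.** The base regressor $\mathbf f_\theta:\mathbb R^d\to\mathbb R^t$ is measurable and may be randomized, with fresh randomness at each call. We write $[t]=\{1,\dots,t\}$, $\Phi$ for the standard Gaussian CDF, and $I_p(\cdot,\cdot)$ for the regularized incomplete beta function. Given an example $(\mathbf x,\mathbf y)$, a value $z$ of the $i$th output is *accepted* if $\mathrm{diss}_y(z,\mathbf y_i)\le\epsilon_{y_i}$. The user chooses the dissimilarity and the tolerance.

**Randomized Smoothing.** For independent $\mathbf e,\mathbf e_1,\mathbf e_2,\ldots\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$, the smoothed regressor is
$$\mathbf g_n(\mathbf x)=\frac1n\sum_{j=1}^n\mathbf f_\theta(\mathbf x+\mathbf e_j).$$

**Threat Model.** The attacker knows the model and, before the noise is drawn, replaces $\mathbf x$ by $\mathbf x+\boldsymbol\delta$ with $\|\boldsymbol\delta\|_2\le\epsilon_x$.

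**Classical Facts.** Let $\bar Y_n$ be the average of $n$ independent copies of $Y\in[l,u]$, which has mean $m$ and variance $s^2$. The main proof uses three facts:

- The law of large numbers (LLN): $\bar Y_n\to m$ in probability.
- The central limit theorem (CLT): if $s>0$, then $\sqrt n(\bar Y_n-m)/s$ converges in distribution to $\mathcal N(0,1)$.
- The identity [4, Eq. 8.17.5], for integers $1\le k\le N$:
$$I_p(k,N-k+1)=\mathbb P\{\mathrm{Bin}(N,p)\ge k\}.\tag{1}$$

The supplementary results also use Hoeffding's inequality [5],
$$\mathbb P\{|\bar Y_n-m|\ge\eta\}\le2e^{-2n\eta^2/(u-l)^2}\qquad(\eta>0),$$
and the Berry–Esseen theorem [6, §XVI.5]. For bounded $Y$ with $s>0$, the latter says that the two distribution functions in the CLT differ by at most $C(u-l)/(s\sqrt n)$, where $C$ is an absolute constant.

## 3 Probabilistic Certification of Base Regression Models

We use the notion of robustness introduced in [1].

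**Definition 1:** (Probabilistic Certificate). *A randomized regressor $\mathbf g$ is certifiably robust at $(\mathbf x,\mathbf y)$ with probability $P$ and radius $\epsilon_x$ if, for all $i\in[t]$ and $\|\boldsymbol\delta\|_2\le\epsilon_x$, the output $\mathbf g(\mathbf x+\boldsymbol\delta)_i$ is accepted with probability at least $P$.*

The next result is [1, Theorem 1]. Appendix A gives the classical argument for it, so that the passage from clean-input probabilities to a certified radius is self-contained.

**Theorem 1:** (Certificate for One Noisy Evaluation). *Suppose that $\mathbf f_\theta(\mathbf x+\mathbf e)_i$ is accepted with probability at least $\underline{p_A}_i\ge P$ for every $i\in[t]$. Then $\mathbf f_\theta(\cdot+\mathbf e)$ is certifiably robust at $(\mathbf x,\mathbf y)$ with probability $P$ and radius*
$$\epsilon_x=\min_{i\in[t]}\sigma\big(\Phi^{-1}(\underline{p_A}_i)-\Phi^{-1}(P)\big).$$

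A term with $\underline{p_A}_i=1$ or $P=0$ is read as $+\infty$.

**Role of this theorem.** It supplies a radius on which hypothesis (H1) below holds. The proof of the main theorem does not use it.

## 4 Certifying the Smoothed Regressor

The outputs are certified separately, so we fix $i\in[t]$ and omit this subscript where possible. Let the $i$th output take values in $[l,u]$, and let its accepted set be the interval $[l_b,u_b]$. Write $c=\mathbf f_\theta(\mathbf x)_i$ for the clean prediction, regarded as a fixed number. As in [1], take $\tau\ge0$ with
$$l\le l_b\le c-\tau\le c+\tau\le u_b\le u.$$
The denominators of the bound in [1] are
$$D_+=u-c-\tau,\qquad D_-=c-\tau-l,$$
and they must be positive for that bound to be defined. Put
$$a=\max\Big\{\frac{u-u_b}{D_+},\ \frac{l_b-l}{D_-}\Big\}\in[0,1],\qquad B_n(p,a)=I_p\big(\lceil na\rceil,\ \lceil n(1-a)\rceil+1\big),\tag{2}$$
with $B_n(p,0)=1$. For a perturbation $\boldsymbol\delta$, define
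$$Y=\mathbf f_\theta(\mathbf x+\boldsymbol\delta+\mathbf e)_i,\qquad A=\{l_b\le Y\le u_b\},\qquad Q_n(\boldsymbol\delta)=\mathbb P\{l_b\le\mathbf g_n(\mathbf x+\boldsymbol\delta)_i\le u_b\}.$$

### 4.1 Asymptotic, Bounded Output Case

The following is the main theorem, [1, Theorem 3]. It is proved in Appendix B.

**Theorem 2:** (Certificate for the Average of Bounded Outputs). *Fix $p\in[0,1]$. Suppose that for every $i\in[t]$ and $\|\boldsymbol\delta\|_2\le\epsilon_x$:*

- *(H1) $\mathbb P(A)\ge p$;*
- *(H2) $|\mathbb E[Y\mid A]-c|\le\tau$, whenever $\mathbb P(A)>0$.*

*Then, for every such $i$ and $\boldsymbol\delta$,*
$$Q_n(\boldsymbol\delta)\ge B_n(p,a)-o(1)\qquad\text{as }n\to\infty.\tag{3}$$
*In particular, each output is accepted with probability at least $\min_{j\in[t]}B_n(p,a_j)-o(1)$.*

**Remark 1:** The two branches of the bound in [1] are $B_n$ evaluated at the two fractions in (2), because
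$$1-\frac{u_b-c-\tau}{D_+}=\frac{u-u_b}{D_+},\qquad 1-\frac{c-\tau-l_b}{D_-}=\frac{l_b-l}{D_-}.$$
The case condition there is meant to select the larger fraction. It is printed with $l-l_b$ in place of $l_b-l$, so it always selects the first branch. Example 1 shows that the sign must be corrected. Inequality (3) makes precise the phrase "as $n\to\infty$" in [1], and Example 2 shows that the $o(1)$ cannot be dropped.

**Remark 2:** In [1], the condition on the mean is imposed on the accepted samples, which is (H2). The proof also covers the unconditional reading $|\mathbb EY-c|\le\tau$, since that gives the key estimate (4) immediately.

**Remark 3:** The bound is asymptotically attained. Suppose that $a=(u-u_b)/D_+\in(0,1)$, and let $Y$ equal $c+\tau$ with probability $p$ and $u$ otherwise. Then $Q_n=\mathbb P\{\mathrm{Bin}(n,p)\ge na\}$. Like $B_n(p,a)$, this tends to $0$, $\frac12$ or $1$ according as $p<a$, $p=a$ or $p>a$. The other branch is symmetric.

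### 4.2 Non-Asymptotic Case

Replacing the limit theorems by their quantitative forms gives bounds that do not depend on the perturbation. Let $w=\min\{D_+,D_-\}$. The next result is proved in Appendix C.

**Proposition 1:** (Finite-Sample and Uniform Certificate). *Assume (H1) and (H2). If $p>a$, then for all $n\ge1$ and $\|\boldsymbol\delta\|_2\le\epsilon_x$,*
$$Q_n(\boldsymbol\delta)\ge1-2\exp\Big(-\frac{2n(p-a)^2w^2}{(u-l)^2}\Big).$$
*Moreover, for every fixed $p$, the $o(1)$ in (3) is uniform over $\|\boldsymbol\delta\|_2\le\epsilon_x$.*

To certify with probability $q\in(0,1)$ using $n$ samples, set
$$\hat p_i=a_i+\frac{u_i-l_i}{w_i}\sqrt{\frac1{2n}\ln\frac2{1-q}}.$$
Suppose that $\hat p_i\le\underline{p_A}_i$ for all $i$, and that (H2) holds on the ball of radius
$$\epsilon_x=\min_{i\in[t]}\sigma\big(\Phi^{-1}(\underline{p_A}_i)-\Phi^{-1}(\hat p_i)\big).$$
Theorem 1, applied to the $i$th output, gives (H1) with $p=\hat p_i$. By Proposition 1, $\mathbf g_n$ is then certifiably robust with probability $q$ and this radius.

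## 5 Examples

Throughout, $t=1$, $c=\tau=0$ and $[l_b,u_b]=[-1,1]$. The regressor returns $0$ at $\mathbf x$ and a fresh draw from a specified distribution at every other input. Thus $Y$ has that distribution for every $\boldsymbol\delta$. Each example satisfies (H1) and (H2).

**Example 1: the sign in the case condition.** Let $[l,u]=[-100,2]$. Let $Y=0$ with probability $p=0.9$, and $Y=-100$ otherwise. The printed condition selects $B_n(0.9,\frac12)$, which tends to $1$. However, $\mathbb EY=-10$, so $Q_n\to0$.

**Example 2: the limit is necessary.** Let $[l,u]=[-2,2]$, so that both fractions in (2) equal $\frac12$. Let $Y$ take the values $-1,1,2$ with probabilities $p/2,\ p/2,\ 1-p$. For $p=0.99$ and $k=\lceil n/2\rceil$, identity (1) and a union bound give
$$1-B_n(p,\tfrac12)=\mathbb P\{\mathrm{Bin}(2k,0.01)\ge k+1\}\le4^k(0.01)^{k+1}\le0.01\,(0.2)^n.$$
The average is rejected if the first sample is $2$ and all the others are $1$. Hence $1-Q_n\ge0.01\,(0.495)^{n-1}$, and $Q_n<B_n(p,\frac12)$ for every $n\ge1$. For even $n$, the two-point distribution of Remark 3 attains $B_n(p,\frac12)$ exactly, so it is not the worst case.

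**Example 3: $p$ must be fixed.** In Example 2, take instead $p_n=\frac12+z/(2\sqrt n)$ with $z>0$ and $n$ large. Then $Y$ has mean $1-z/\sqrt n$, and its variance tends to $3/2$. The Berry–Esseen theorem gives
$$B_n(p_n,\tfrac12)\to\Phi(z),\qquad Q_n\to\Phi\big(z\sqrt{2/3}\big)<\Phi(z).$$
Choosing $p$ by inverting $B_n$, as suggested in [1], can therefore overstate the certified probability even for large $n$. The choice in Section 4.2 avoids this.

## 6 Related Works

The closest work is [1], to which the framework, the hypotheses and the beta bound are due. Theorem 1 is the Gaussian shift inequality, for which see Kuelbs and Li [7]. Cohen et al. [3] derived it for RS from the Neyman–Pearson lemma [8]. Salman et al. [9] gave a proof through a Lipschitz bound, and Zhang et al. [10] one through Lagrangian duality. Appendix A is the Neyman–Pearson argument written out for two Gaussians.

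Our estimate (4) is the truncation step from the usual proof of Markov's inequality. Related ideas already appear in RS. Kumar et al. [11] bound a smoothed mean through the probabilities of level sets, and Lecuyer et al. [2] use Hoeffding's inequality to relate an expectation to its Monte Carlo estimate. What we add is the observation that (4) reaches exactly the threshold of [1], which makes the extremal argument dispensable.

Other certificates for regression change either the aggregator or the available information. They use medians [12], trimmed means [13], clustered trimmed means [14], or variances and gradients [15]. These address statements different from Theorem 2.

## 7 Conclusion

The RS-Reg certificate for bounded outputs depends only on the location of the mean of one noisy prediction. Locating that mean proves the theorem, explains its threshold, and yields a finite-sample radius. As in [1], hypothesis (H2) is assumed on the whole attack ball. Checking it from evaluations near the clean input is a separate problem, which we have not addressed.

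## Appendix A: Proof of the Base Regression Certificate

**Theorem 1** (restated for one output). *If $\mathbf f_\theta(\mathbf x+\mathbf e)_i$ is accepted with probability at least $\Phi(b)\ge P$, then $\mathbf f_\theta(\mathbf x+\boldsymbol\delta+\mathbf e)_i$ is accepted with probability at least $P$ whenever $\|\boldsymbol\delta\|_2\le\sigma(b-\Phi^{-1}(P))$.*

*Proof.* Let $h(\mathbf z)\in[0,1]$ be the probability that $\mathbf f_\theta(\mathbf x+\mathbf z)_i$ is accepted. The cases $P=0$ and $\boldsymbol\delta=\mathbf 0$ are trivial. So is $b=\infty$, where $h=1$ almost everywhere.

Otherwise put $r=\|\boldsymbol\delta\|_2/\sigma$ and $S=\boldsymbol\delta^\top\mathbf e/(\sigma\|\boldsymbol\delta\|_2)\sim\mathcal N(0,1)$. Shifting $\mathbf e$ by $\boldsymbol\delta$ multiplies its density by $e^{rS-r^2/2}$ and shifts $S$ by $r$. The difference $h(\mathbf e)-\mathbf 1_{S\le b}$ is nonpositive for $S\le b$ and nonnegative for $S>b$. Therefore
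$$\mathbb E\,h(\boldsymbol\delta+\mathbf e)-\Phi(b-r)=\mathbb E\big[(h(\mathbf e)-\mathbf 1_{S\le b})\,e^{rS-r^2/2}\big]\ge e^{rb-r^2/2}\big(\mathbb E\,h(\mathbf e)-\Phi(b)\big)\ge0.$$
Finally, $\Phi(b-r)\ge P$ by the bound on $\|\boldsymbol\delta\|_2$. ∎

## Appendix B: Proof of the Certificate for Bounded Outputs

**Theorem 2** (restated for one output and one perturbation). *Under (H1) and (H2), $Q_n\ge B_n(p,a)-o(1)$ as $n\to\infty$.*

*Proof.* If $\mathbb P(A)=1$, then $Q_n=1$ by convexity. So assume $\mathbb P(A)<1$. Then $p<1$. Also $a>0$, since $a=0$ would mean $[l_b,u_b]=[l,u]$.

Put $N=\lceil na\rceil+\lceil n(1-a)\rceil\in\{n,n+1\}$. By (1),
$$B_n(p,a)=\mathbb P\{\mathrm{Bin}(N,p)\ge\lceil na\rceil\},\qquad\lceil na\rceil=Na+O(1).$$
If $p<a$, this tends to $0$ by the LLN, and there is nothing to prove.

Now let $p\ge a$ and $m=\mathbb EY$. Since $u-Y$ and $Y-l$ are nonnegative, (H1) and (H2) give
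$$u-m\ge\mathbb P(A)\,\mathbb E[u-Y\mid A]\ge pD_+,\qquad m-l\ge\mathbb P(A)\,\mathbb E[Y-l\mid A]\ge pD_-.\tag{4}$$
By the definition of $a$, we have $u-u_b\le aD_+$ and $l_b-l\le aD_-$. Subtracting,
$$u_b-m\ge(p-a)D_+,\qquad m-l_b\ge(p-a)D_-.\tag{5}$$

If $p>a$, then $l_b<m<u_b$, so $Q_n\to1$ by the LLN.

If $p=a$, then $B_n(p,a)\to\frac12$ by the CLT, and $m\in[l_b,u_b]$ by (5). Since $a<1$, we have $u_b>c+\tau\ge l_b$. Thus $m$ differs from at least one endpoint, and by symmetry we may assume $l_b<m$. The variable $Y$ is not constant, because $0<\mathbb P(A)<1$. The CLT and the LLN now give
$$Q_n\ge\mathbb P\{\bar Y_n\le m\}-\mathbb P\{\bar Y_n<l_b\}\longrightarrow\tfrac12.\qquad∎$$

## Appendix C: Proof of the Finite-Sample and Uniform Certificate

**Proposition 1** (restated). *Under (H1) and (H2), $1-Q_n\le2\exp(-2n(p-a)^2w^2/(u-l)^2)$ if $p>a$. For every fixed $p$, (3) holds uniformly in $\boldsymbol\delta$.*

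*Proof.* The derivation of (4) and (5) applies whenever $\mathbb P(A)>0$. If $p>a$, then (5) places $m$ in $[l_b,u_b]$ at distance at least $(p-a)w$ from both endpoints. Hoeffding's inequality gives the first claim, and with it uniformity for $p>a$.

If $p<a$, then $B_n(p,a)\to0$, and this does not involve $\boldsymbol\delta$. If $p=a\in\{0,1\}$, then $Q_n=1$.

It remains to treat $p=a\in(0,1)$, where $B_n(p,a)\to\frac12$. Put $R=u-l$, $\gamma=(1-a)w>0$ and $\mu=\mathbb E[Y\mid A]$. Then
$$u_b-\mu\ge u_b-c-\tau=D_+-(u-u_b)\ge\gamma,$$
and likewise $\mu-l_b\ge\gamma$. By symmetry assume $m\ge\mu$. Together with (5), this gives $l_b+\gamma\le m\le u_b$. By Hoeffding's inequality,
$$\mathbb P\{|\bar Y_n-m|\ge\gamma/2\}\le\xi_n:=2e^{-n\gamma^2/(2R^2)}.$$

If $m-\mu\le\gamma/2$, then $m$ is at distance at least $\gamma/2$ from both endpoints, so $Q_n\ge1-\xi_n$. Otherwise, Jensen's inequality on $A$ gives $s^2\ge\mathbb P(A)(m-\mu)^2\ge a\gamma^2/4$. The Berry–Esseen theorem then yields
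$$Q_n\ge\mathbb P\{\bar Y_n\le m\}-\xi_n\ge\frac12-\frac{2CR}{\gamma\sqrt{an}}-\xi_n.$$
Neither bound depends on $\boldsymbol\delta$. ∎
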